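\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LG}{\mathcal{L}}
\newcommand{\Wbar}{\overline{W}}
\newcommand{\bulk}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Cost of Early Stopping under Noise-induced Epoch-wise Double Descent in Two-layer Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epoch-wise double descent makes early stopping unreliable, since a rise in generalisation error may be followed by a deeper fall. In two-layer linear networks, it can be driven by the singular values of the input-output covariance matrix. These values are random, and the same label noise decides both when a weight is learned and how far it overshoots. We ask whether isotropic noise is enough to set off this mechanism, and how much is then lost by stopping at the first rise. We consider whitened inputs, vanishing initialisation, and input and output dimensions growing at a ratio $\beta\leq 1$. The true weight matrix may have any rank and any bounded spectrum. A second descent can occur even when all true singular values are equal, and in the square case there can be any number of descents. Nevertheless, stopping at the first rise is asymptotically within a factor $\kappa=(\sqrt{3+\beta}+\sqrt{\beta})^2/3\leq 3$ of the best error over all of training. This constant is optimal for every $\beta$. It is also the sharp signal-to-noise threshold for a second descent.
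\end{abstract}

\section{Introduction}

A common way to decide when to stop training is to monitor the generalisation error, halt once it has risen noticeably, and return the best model seen so far \citep{Prechelt1998}. This is the right thing to do when the error curve is U-shaped. Under epoch-wise double descent \citep{Nakkiran2021}, it may discard a much better model.

In linear regression, the second descent is explained by input features of different scales being learned at different speeds \citep{Heckel2021,Stephenson2021,Pezeshki2022,Bodin2022}. Whitening the input removes it. \citet{Olmin2024} found another mechanism in two-layer linear networks, which survives whitening. In their decoupled dynamics, the $i$th weight moves towards a singular value $\sigma_i$ of the input-output covariance matrix, at a speed that depends on $\sigma_i$. On the way, it passes its true value $\bar z_i$. Suitable pairs $(\sigma_i,\bar z_i)$ then produce double descent.

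That analysis treats the pairs as free parameters. However, Lemma~1 of the same paper shows that $\sigma_i-\bar z_i$ is the label noise seen along singular vectors which themselves depend on the noise. This suggests two questions. Does the mechanism operate when the noise is simply drawn from an isotropic Gaussian distribution? If it does, how badly can it mislead early stopping? With free parameters, the loss from stopping at the first rise can be an arbitrarily large factor.

We answer both questions in the high-dimensional limit with vanishing initialisation. The answers are governed by one constant $\kappa\leq3$, which depends only on the ratio between the input and output dimensions. Specifically, we
\begin{itemize}
\item Show that noise causes a second descent without any difference in scale, in either the input or the true model. If all true singular values are equal, this happens exactly when the signal-to-noise ratio lies between $1/\kappa$ and $\kappa$. Other true models give arbitrarily many descents.
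\item Give a sharp necessary condition. A second descent requires a non-zero true singular value whose signal-to-noise ratio is below $\kappa$.
\item Prove that, for every true model, stopping at the first rise costs at most a factor $\kappa$ relative to the best stopping time, and that no smaller factor is valid.
\end{itemize}

It is well known that two-layer linear networks with small initialisation pass through the truncated singular value decompositions (SVDs) of the least-squares solution \citep{Saxe2014,Gidel2019}. \citet{Martin2026} describe the corresponding training loss in high dimensions. The closest analysis of the generalisation error is that of \citet{Lampinen2019}, for true models of low rank. At fixed rank, a single threshold separates the components that help from those that hurt \citep{Gavish2014}, so the error of the truncated SVD has no second descent. We show that this separation fails when the rank is proportional to the dimension, and we determine how much the failure can cost.

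For such extensive ranks, formulas for singular vector overlaps and optimal shrinkage are available \citep{Troiani2022,Landau2023,Pourkamali2023}, and \citet{Bodin2023} compute learning curves for a positive semi-definite model. These formulas depend on the true spectrum through an implicit equation. Our contribution consists of sharp inequalities that hold for all spectra at once. Non-monotone curves in linear networks have also been found for other reasons, in compositional generalisation \citep{Yang2024} and in classification accuracy \citep{Gusev2026}.

\section{Preliminaries}

The network predicts $y\in\R^{1\times d_y}$ from $x\in\R^{1\times d_x}$ by $xW^\top$. Here $W=W^{(2)}W^{(1)}$, with $W^{(1)}\in\R^{h\times d_x}$ and $W^{(2)}\in\R^{d_y\times h}$. Given data matrices $X\in\R^{n\times d_x}$ and $Y\in\R^{n\times d_y}$, we run gradient flow on the mean squared error, with fixed learning rates $\eta_a,\eta_b>0$:
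\begin{align*}
\frac{d}{dt}W^{(1)}&=\frac{\eta_a}{n}{W^{(2)}}^\top(Y^\top X-WX^\top X),\\
\frac{d}{dt}W^{(2)}&=\frac{\eta_b}{n}(Y^\top X-WX^\top X){W^{(1)}}^\top .
\end{align*}
Let $d=\min(d_x,d_y)$ and $D=\max(d_x,d_y)$. All limits are taken as $d\to\infty$, and the following conditions hold throughout.
\begin{enumerate}[label=(\roman*)]
\item The inputs are whitened, $n^{-1}X^\top X=I$, and test inputs have mean zero and covariance $I$.
\item The outputs are $Y=X\Wbar^\top+E$, where $E$ is independent of $X$ and has independent $\mathcal N(0,n/D)$ entries.
\item We have $d/D\to\beta\in(0,1]$. The true weight matrices $\Wbar$ are deterministic and bounded in operator norm. The empirical distribution of their $d$ squared singular values converges to a probability measure $\nu$.
\item We have $h\geq d_x$, $W^{(2)}(0)=0$ and $W^{(1)}(0)=\alpha O$, where $O^\top O=I$. The scale $\alpha>0$ tends to zero, at any rate.
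\end{enumerate}
The variance in (ii) fixes the unit of the outputs. With this unit, the least-squares solution is
\[
W^*=n^{-1}Y^\top X=\Wbar+N,
\]
where $N$ has independent $\mathcal N(0,1/D)$ entries. We measure the generalisation error in excess of the noise floor, normalised as
\[
\LG(t)=d^{-1}\|W(t)-\Wbar\|_F^2 .
\]
The error of $W^*$ tends to $1$. A squared true singular value can therefore be read as a signal-to-noise ratio.

Early stopping with tolerance $\varepsilon>0$ halts at
\[
t_\varepsilon=\inf\Big\{t\geq0:\ \LG(t)\geq\min_{t'\leq t}\LG(t')+\varepsilon\Big\},
\]
which may be infinite, and keeps the best model up to that time. We compare its error with the best error over all of training:
\[
\LG^{\rm stop}_\varepsilon=\inf_{t\leq t_\varepsilon}\LG(t),\qquad \LG^{\rm opt}=\inf_{t\geq0}\LG(t).
\]

\section{Theory}

We first reduce the generalisation error to a deterministic curve, and then study the shapes that this curve can take. All proofs are given in Appendix~\ref{app}.

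\subsection{Limiting generalisation error of the two-layer network}

Let $W^*=U\Sigma V^\top$ be an SVD, with singular values $\sigma_1,\dots,\sigma_d$. The initialisation in (iv) does not use the data, but it still decouples the weights exactly (Appendix~\ref{app:dec}). We have $W(t)=UZ(t)V^\top$ with $Z(t)$ diagonal, and its entries follow the dynamics of \citet{Olmin2024},
\begin{equation}\label{eq:dyn}
\frac{dz_i}{dt}=\sqrt{\gamma^2+4\eta^2z_i^2}\,(\sigma_i-z_i),\qquad z_i(0)=0,
\end{equation}
with $\gamma=\eta_b\alpha^2$ and $\eta=\sqrt{\eta_a\eta_b}$. The true values are $\bar z_i=(U^\top\Wbar V)_{ii}$.

We use the following results of \citet{Dozier2007a,Dozier2007b}; see also \citet{Capitaine2013}. The empirical distribution of the $\sigma_i$ converges to a deterministic probability measure $\mu$ with no atom at zero. For $u$ in the upper half-plane, put
\[
G(u)=\beta\int\frac{u}{u^2-\sigma^2}\,\mu(d\sigma),\qquad \omega_2=u-G,\qquad \omega_1=\omega_2-\frac{1-\beta}{u},\qquad \zeta=\omega_1\omega_2 .
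\]
In the open first quadrant, these functions satisfy
\begin{equation}\label{eq:DS}
G=\beta\,\omega_2\int\frac{\nu(dw)}{\zeta-w}.
\end{equation}
Moreover, $G$ extends continuously to $(0,\infty)$. Writing $G(\sigma)=H(\sigma)-\mathrm{i}v(\sigma)$, the measure $\mu$ has density $2v/(\pi\beta)$.

We call the open set $\bulk=\{\sigma>0:v(\sigma)>0\}$ the \emph{bulk}. Define
\begin{equation}\label{eq:R}
\xi(\sigma)=\sigma-\frac{1-\beta}{\sigma}-2H(\sigma),\qquad
R(\tau)=1+\int_0^\tau\sigma\big(2\xi(\sigma)-\sigma\big)\,\mu(d\sigma).
\end{equation}
The function $\xi$ is the known optimal shrinker \citep{Troiani2022,Pourkamali2023}. It is the average true value of the weights whose singular value is near $\sigma$.

\begin{proposition}\label{prop:limit}
Let $t(s)=s\log(1/\gamma)/(2\eta)$. Then
\[
\sup_{s\geq0}\big|\LG(t(s))-R(1/s)\big|\to0\quad\text{in probability}.
\]
The limiting curve $s\mapsto R(1/s)$ starts at $R(\infty)=\int w\,\nu(dw)$ and ends at $R(0)=1$.
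\end{proposition}

Proposition~\ref{prop:limit} combines known ingredients, and we prove it because we need uniformity in time. At rescaled time $s$, the network is learning the singular value $\sigma=1/s$. We call $\sigma\in\bulk$ \emph{useful} if $\xi(\sigma)>\sigma/2$, and \emph{harmful} if $\xi(\sigma)<\sigma/2$. The limiting curve falls at useful values and rises at harmful ones. We say that it has a \emph{second descent} if it rises and later falls. Equivalently, some useful value is smaller than some harmful value.

\subsection{Epoch-wise double descent under isotropic noise}

Our results involve two constants,
\begin{equation}\label{eq:const}
\kappa=\frac{\big(\sqrt{3+\beta}+\sqrt\beta\big)^2}{3},\qquad
\sigma_*=\sqrt{\frac23}\,\big(\sqrt{3+\beta}+2\sqrt\beta\big).
\end{equation}
Since $4\beta\leq3+\beta\leq4$, we have $1+2\beta\leq\kappa\leq3$.

\subsubsection{Analysis of the limiting error curve}

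For $\sigma\in\bulk$, define
\begin{gather*}
q_\sigma(dw)=\beta\,\frac{w+|\omega_2(\sigma)|^2}{|\zeta(\sigma)-w|^2}\,\nu(dw),\\
M(\sigma)=\int w\,q_\sigma(dw),\qquad F(\sigma)=M(\sigma)+\sigma^2-2\sigma\xi(\sigma).
\end{gather*}
The measure $q_\sigma$ describes how a singular vector of $W^*$ in $\R^d$ is spread over the true singular vectors; compare \citet{Landau2023}. Thus $M$ is the signal that is missed while this direction is unlearned, and $F$ is the noise that is fitted once it is learned. The proofs use only the definitions, and not this interpretation.

The first lemma says that directions which are learned earlier always carry more signal, even if they are harmful.

\begin{lemma}\label{lem:mono}
Each $q_\sigma$ is a probability measure. If $\sigma<\sigma'$ lie in $\bulk$, then $q_{\sigma'}$ stochastically dominates $q_\sigma$. In particular, $M$ is non-decreasing on $\bulk$. The moduli $|\omega_1|$ and $|\omega_2|$ are also non-decreasing on $\bulk$.
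\end{lemma}

The second lemma says that the missed signal and the fitted noise cannot both be large.

\begin{lemma}\label{lem:local}
Let $\sigma\in\bulk$. If $\sigma$ is harmful, then $M(\sigma)<\kappa$ and $\sigma<\sigma_*$. Otherwise, $F(\sigma)\leq\kappa$.
\end{lemma}

The fitted noise $F$ can be smaller than $1$ at individual points. The third lemma shows that, in total, every learned direction can still be charged one unit of error.

\begin{lemma}\label{lem:lower}
For every $\tau\geq0$,
\[
R(\tau)=\int_0^\tau M\,d\mu+\int_\tau^\infty F\,d\mu\ \geq\ \frac1{1+\beta}\int_0^\tau M\,d\mu+\mu\big((\tau,\infty)\big).
\]
\end{lemma}

\subsubsection{Conditions for epoch-wise double descent}

We begin with a true model in which all directions are equally strong.

\begin{proposition}\label{prop:equal}
Let $\nu=\delta_w$ with $w>0$. The limiting curve is non-decreasing if $w\leq1/\kappa$, and non-increasing if $w\geq\kappa$. If
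\[
1/\kappa<w<\kappa,
\]
it rises monotonically from $w$ to a value larger than $\max(w,1)$, and then falls monotonically to $1$. The peak occurs when the singular value $\sigma=\sqrt{4w-2+2\beta/3}$ is learned.
\end{proposition}

The rise is a selection effect. The true model favours no direction, so the network first learns those that the noise has inflated the most. It reaches the cleaner directions later. For $\beta=w=1$, the limiting error rises from $1$ to about $1.245$ and then returns to $1$.

At positive initialisation, the rise is preceded by a descent, since $\LG'(0)=-2\gamma d^{-1}\langle W^*,\Wbar\rangle$ is negative with probability tending to one. That first descent vanishes in the limit. The next result gives any number of descents which do not vanish.

\begin{proposition}\label{prop:many}
Let $\beta=1$. For every $k\geq2$, there is a compactly supported $\nu$ for which the limiting curve has at least $k$ descents, separated by rises.
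\end{proposition}

The upper threshold in Proposition~\ref{prop:equal} extends to all true models.

\begin{proposition}\label{prop:nec}
A necessary condition for the limiting curve to have a second descent is that $\nu\big((0,\kappa)\big)>0$.
\end{proposition}

Hence, the curve is U-shaped or monotone whenever all non-zero true singular values are at least $\sqrt\kappa$, whatever their number and spread. By Proposition~\ref{prop:equal}, $\kappa$ cannot be lowered here. Nor can $\sigma_*$ be lowered in Lemma~\ref{lem:local}, because the location of the peak tends to $\sigma_*$ as $w\uparrow\kappa$.

\subsubsection{Cost of early stopping}

If the pairs $(\sigma_i,\bar z_i)$ can be chosen freely, early stopping has no guarantee. Let $U^\top\Wbar V$ be diagonal. Give a fraction $p$ of the weights the pair $(2,0)$, and the rest the pair $(1,1)$. At vanishing initialisation, the error goes from $1-p$ up to $1+3p$ and then down to $4p$. Stopping at the first rise loses a factor $(1-p)/(4p)$, which is unbounded. Our main result is that isotropic noise rules this out.

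\begin{proposition}\label{prop:main}
Let $\tau_1$ be the supremum of the harmful values, with $\tau_1=0$ if there are none. Thus, $R(\tau_1)$ is the limiting error at the start of the first rise. For every $\nu$,
\[
R(\tau_1)\leq\kappa\,\inf_{\tau\geq0}R(\tau).
\]
\end{proposition}

\begin{corollary}\label{cor:stop}
For every $\nu$ and every fixed tolerance $\varepsilon>0$,
\[
\LG^{\rm stop}_\varepsilon\leq\kappa\,\LG^{\rm opt}+o_P(1).
\]
The constant is optimal for every $\beta$. If $\nu=\delta_w$ with $1<w<\kappa$ and $\varepsilon$ is small enough, then $\LG^{\rm stop}_\varepsilon\to w$ and $\LG^{\rm opt}\to1$ in probability.
\end{corollary}

Three cases are worth comparing.
\begin{itemize}
\item \textbf{Square two-layer model ($\boldsymbol{\beta=1}$).} The worst-case cost is exactly $3$, although there is no bound on the number of descents. Singular values can be harmful up to $\sigma_*=4\sqrt{2/3}$. This is $\sqrt2$ times the fixed-rank threshold $4/\sqrt3$ of \citet{Gavish2014}.
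\item \textbf{Strongly rectangular two-layer model (small $\boldsymbol\beta$).} Here $\kappa=1+2\sqrt{\beta/3}+O(\beta)$. With few outputs per input, little can be gained by training past the first rise.
\item \textbf{One-layer model.} Linear regression started at zero follows the segment from $0$ to $W^*$. The error is convex along this segment, so there is no second descent and early stopping loses nothing.
\end{itemize}

\section{Discussion}

The mechanism of \citet{Olmin2024} needs no structure in the inputs or in the noise. An extra layer, together with many true singular values near the noise level, is enough to produce a second descent. The same noise model also limits the damage to early stopping, to a factor that we have determined exactly. These statements concern rises and falls that remain visible in the limit. The fixed tolerance $\varepsilon$ ignores smaller fluctuations, and we make no claim about a fixed, non-vanishing initialisation.

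\paragraph{Deeper models}
The dynamics enter the proofs only by switching on the singular values in decreasing order. The approximate multi-layer dynamics of \citet{Olmin2024}, $dz_i/dt\propto z_i^2(\sigma_i-z_i)$, share this property when the rate constant and the initial value $z_0\to0$ are common to all weights. Indeed, the time to reach any fixed fraction of $\sigma_i$ is proportional to $(1+o(1))/(\sigma_iz_0)$. The same curve $R$, and hence the same constants, apply to those dynamics.

\paragraph{Anisotropic data}
The example before Proposition~\ref{prop:main} shows that some assumption on the noise is needed. It remains open how the optimal factor grows with the condition numbers of the noise and input covariance matrices.

\newpage
\appendix
\noindent{\LARGE\textbf{Supplementary material}}

\section{Theoretical derivations}\label{app}

\subsection{Decoupling of the weights}\label{app:dec}

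Substitute $W^{(1)}=OVAV^\top$ and $W^{(2)}=UBV^\top O^\top$, with $A(0)=\alpha I$ and $B(0)=0$. By (i), the gradient flow is satisfied if
\[
\dot A=\eta_aB^\top(\Sigma-BA),\qquad \dot B=\eta_b(\Sigma-BA)A^\top .
\]
These equations keep $A$ and $B$ diagonal, and they conserve $\eta_bA_{ii}^2-\eta_aB_{ii}^2=\gamma$. Hence $z_i=A_{ii}B_{ii}$ satisfies
\[
\dot z_i=(\eta_bA_{ii}^2+\eta_aB_{ii}^2)(\sigma_i-z_i).
\]
The first factor equals $\sqrt{\gamma^2+4\eta^2z_i^2}$, which gives \eqref{eq:dyn}.

\subsection{Identities for the limiting spectrum}\label{app:id}

Fix $\sigma\in\bulk$ and write
\[
c=\frac{1-\beta}\sigma,\qquad K=H+c,\qquad r_j=|\omega_j|^2,\qquad T=\re(\omega_1+\omega_2).
\]
Then $\omega_1=\sigma-K+\mathrm iv$ and $\omega_2=\sigma-H+\mathrm iv$. It follows that $\xi=\sigma-H-K$, that $T=\sigma+\xi$, and that
\begin{equation}\label{eq:zeta}
\im\zeta=Tv,\qquad 2\re\zeta=T^2-r_1-r_2=r_1+r_2-c^2-4v^2 .
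\end{equation}

Let $S(\zeta)=\beta\int(\zeta-w)^{-1}\nu(dw)$. Equation \eqref{eq:DS} reads $u/\omega_2=1+S(\zeta)$. As $u\to\sigma$, the imaginary part of the left side tends to $-\sigma v/r_2<0$. Thus $\im\zeta(u)>0$ for $u$ near $\sigma$, and so $T\geq0$. If $T=0$, then $\omega_1=-\bar\omega_2$ and $\zeta(\sigma)=-r_2<0$. This is impossible, because $S$ is continuous and real on the negative axis. Hence $T>0$, the point $\zeta(\sigma)$ is not real, and we may pass to the limit:
\begin{equation}\label{eq:bdry}
\sigma/\omega_2=1+S(\zeta).
\end{equation}

Define
\[
a_k=\beta\int\frac{w^k}{|\zeta-w|^2}\,\nu(dw)\quad(k=0,1,2),\qquad a=a_1 .
\]
Since $S(\zeta)=\bar\zeta a_0-a$, equation \eqref{eq:bdry} becomes $\sigma=(1-a)\omega_2+r_2a_0\bar\omega_1$. Its imaginary and real parts, together with $r_2-r_1=cT$, give
\begin{equation}\label{eq:a}
r_2a_0=1-a,\qquad \sigma=(1-a)T,\qquad \xi=aT,\qquad r_2-r_1=\frac{1-\beta}{1-a}.
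\end{equation}
In particular, $0\leq a<1$, and $q_\sigma$ has total mass $a+r_2a_0=1$. Also,
\[
\sigma\text{ is harmful}\iff a<1/3,\qquad \sigma\text{ is useful}\iff a>1/3 .
\]

By Cauchy--Schwarz, $|G|^2=r_2|S(\zeta)|^2\leq\beta r_2a_0$. Moreover, $K-H=c$ and $H+K=(1-2a)T$. Therefore,
\begin{equation}\label{eq:HK}
H^2+v^2\leq\beta(1-a),\qquad K^2-H^2=(1-\beta)\frac{1-2a}{1-a}.
\end{equation}
Thus $v$, $|H|$ and $|K|$ are at most $1$ on $\bulk$. It follows that $\mu$ has a bounded density and that $c\leq2$ on $\bulk$.

Expanding $|\zeta-w|^2$ gives $\beta=r_1r_2a_0-2a\re\zeta+a_2$, that is,
\begin{equation}\label{eq:a2}
a_2=\beta-(1-a)r_1+2a\re\zeta .
\end{equation}
By \eqref{eq:zeta}, we obtain $M=a_2+r_2a=\beta-r_1+aT^2$. Now insert $aT^2=\sigma\xi+\xi^2$, $r_1=(\sigma-K)^2+v^2$ and $\sigma\xi=\sigma^2-2\sigma K+1-\beta$. This yields
\begin{equation}\label{eq:MF}
M=1+\xi^2-K^2-v^2,\qquad F=1+H^2+2HK-v^2 .
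\end{equation}

To express the constants in \eqref{eq:const}, put $H_*=\sqrt{2\beta/3}$, $K_*=\sqrt{(3+\beta)/6}$ and $c_*=K_*-H_*$. Direct computation gives
\begin{equation}\label{eq:star}
\begin{gathered}
K_*^2-H_*^2=\frac{1-\beta}2,\qquad \sigma_*=2(H_*+K_*),\qquad c_*=\frac{1-\beta}{\sigma_*},\\
\kappa=1+H_*^2+2H_*K_*=\frac32(1+\beta)-c_*^2,\qquad \sigma_*^2=4\kappa-2+\frac{2\beta}3 .
\end{gathered}
\end{equation}

Finally, let $\mathcal Hf(x)=\pi^{-1}\,\mathrm{p.v.}\!\int f(y)(x-y)^{-1}dy$ denote the Hilbert transform. Extend $v$ to an even function on $\R$, and $H$ and $c$ to odd functions. Then $G(u)=\pi^{-1}\int v(x)(u-x)^{-1}dx$, so $H=\mathcal Hv$ almost everywhere. We use two standard identities. For bounded, compactly supported $f\geq0$, and for $\phi$ with $\phi f\in L^2$,
\begin{gather}
3\int(\mathcal Hf)^2f=\int f^3,\label{eq:H1}\\
2\int\phi f\,\mathcal Hf=\frac1\pi\lim_{\delta\downarrow0}\iint_{|x-y|>\delta}\frac{\phi(x)-\phi(y)}{x-y}f(x)f(y)\,dx\,dy .\label{eq:H2}
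\end{gather}
The first is familiar from free probability \citep{Voiculescu1993}. It holds because the cube of the Cauchy transform of $f$ integrates to zero on horizontal lines in the upper half-plane, and this transform converges in $L^3$ to its boundary value. The second follows by symmetrising the truncated Hilbert transform, which converges in $L^2$.

\subsection{Proof of Proposition \ref{prop:limit}}

The operator norm of $N$ has bounded moments of every order, and is at most $3$ with probability tending to one. Choose $C$ such that $\|\Wbar\|+3\leq C$. Then $|\bar z_i|\leq C$, and $\max_i\sigma_i\leq C$ with probability tending to one. In particular, $\mu$ is supported in $[0,C]$.

\paragraph{Error of the truncated SVD.}
Let $W^*_\tau$ retain the singular values of $W^*$ that exceed $\tau$. Then
\begin{equation}\label{eq:tsvd}
\|W^*_\tau-\Wbar\|_F^2=\|N\|_F^2+\sum_{\sigma_i\leq\tau}\sigma_i(2\bar z_i-\sigma_i).
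\end{equation}
For an integer $k\geq0$, let $\phi(\sigma)=\sigma^{2k+1}$ and $\Phi(W)=(WW^\top)^kW$. We have
\[
\frac1d\sum_i\phi(\sigma_i)(\sigma_i-\bar z_i)=\frac1d\langle N,\Phi(W^*)\rangle .
\]
The gradient of the right side with respect to $N$ has Frobenius norm $O(d^{-1/2}(1+\|N\|)^{2k+1})$. By the Gaussian Poincar\'e inequality, its variance is $O(1/(dD))$. By Gaussian integration by parts, its mean is $(dD)^{-1}\mathbb E\operatorname{div}\Phi(W^*)$, where \citep{Candes2013}
\[
\operatorname{div}\Phi=\sum_i\phi'(\sigma_i)+(D-d)\sum_i\frac{\phi(\sigma_i)}{\sigma_i}+\sum_{i\neq j}\frac{\sigma_i\phi(\sigma_i)-\sigma_j\phi(\sigma_j)}{\sigma_i^2-\sigma_j^2}.
\]
All summands are polynomials in the singular values. Hence the mean converges to
\[
\int\phi c\,d\mu+\beta\iint\frac{x\phi(x)-y\phi(y)}{x^2-y^2}\,\mu(dx)\mu(dy)=\int\phi\,(c+2H)\,d\mu ,
\]
where we used \eqref{eq:H2} with $f=v$. Since $c+2H=\sigma-\xi$, we conclude that
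\[
\frac1d\sum_i\sigma_i\bar z_i\,g(\sigma_i)\to\int\sigma\xi g\,d\mu\quad\text{in probability}
\]
for every even polynomial $g$. By uniform approximation on $[0,C]$, this holds for every continuous $g$. The weights $\sigma_i\bar z_i$ are bounded and $\mu$ has a bounded density, so it also holds for $g=1_{[0,\tau]}$. A finite grid of values of $\tau$ makes this convergence uniform. As $d^{-1}\|N\|_F^2\to1$, equation \eqref{eq:tsvd} gives
\begin{equation}\label{eq:unif}
\sup_{0\leq\tau\leq\infty}\big|d^{-1}\|W^*_\tau-\Wbar\|_F^2-R(\tau)\big|\to0\quad\text{in probability}.
\end{equation}
Taking $\tau=\infty$ shows that $R(\infty)=\int w\,\nu(dw)$.

\paragraph{Comparison with the network.}
Fix $\delta\in(0,1/2)$ and consider \eqref{eq:dyn} with $0<\sigma_i\leq C$. The solution increases from $0$ towards $\sigma_i$. Since $\dot z_i\leq\sigma_i(\gamma+2\eta z_i)$, we have
\[
z_i(t(s))\leq\gamma^\delta/(2\eta)\qquad\text{if }\sigma_is\leq1-\delta .
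\]
The time $t'$ at which $z_i$ reaches $(1-\delta)\sigma_i$ satisfies
\[
2\eta\sigma_it'=\int_0^{(1-\delta)\sigma_i}\frac{2\eta}{\sqrt{\gamma^2+4\eta^2z^2}}\Big(1+\frac z{\sigma_i-z}\Big)dz\leq\operatorname{arsinh}\frac{2\eta C}\gamma+\log\frac1\delta .
\]
For small $\gamma$, this is at most $(1+\delta)\log(1/\gamma)$. Hence,
\[
z_i(t(s))\geq(1-\delta)\sigma_i\qquad\text{if }\sigma_is\geq1+\delta .
\]
The remaining singular values lie in an interval of length at most $4\delta C$. They form a fraction $O(\delta)+o_P(1)$ of all singular values, uniformly in $s$. Since $\delta$ is arbitrary, $\sup_sd^{-1}\|W(t(s))-W^*_{1/s}\|_F^2\to0$ in probability. Together with \eqref{eq:unif}, this proves the proposition.

\subsection{Proof of Lemma \ref{lem:mono}}

The total mass of $q_\sigma$ was computed after \eqref{eq:a}. Let $\sigma<\sigma'$ lie in $\bulk$. In this proof, primes mark quantities evaluated at $\sigma'$.

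\paragraph{Monotonicity of the moduli.}
We use a Cauchy--Schwarz argument in the spirit of \citet{Biane1997}. Let $\Delta=\zeta-\zeta'$. Then
\begin{align*}
S(\zeta)-S(\zeta')&=-\Delta\,\beta\int\frac{\nu(dw)}{(\zeta-w)(\zeta'-w)},\\
\zeta S(\zeta)-\zeta'S(\zeta')&=-\Delta\,\beta\int\frac{w\,\nu(dw)}{(\zeta-w)(\zeta'-w)} .
\end{align*}
These have modulus at most $\sqrt{a_0a_0'}\,|\Delta|$ and $\sqrt{aa'}\,|\Delta|$, respectively. By \eqref{eq:bdry} and $r_2a_0=1-a$, the first bound gives, for $j=2$,
\begin{equation}\label{eq:up}
|\sigma\omega_j'-\sigma'\omega_j|\leq\sqrt{(1-a)(1-a')}\,|\Delta| .
\end{equation}
Multiplying \eqref{eq:bdry} by $\zeta$ gives
\begin{equation}\label{eq:prod}
\sigma\omega_1=\sigma\omega_2-(1-\beta)=\zeta+\zeta S(\zeta).
\end{equation}
Thus $\sigma/\omega_1=\sigma\omega_2/\zeta=1+S(\zeta)+(1-\beta)/\zeta$. This has the form of \eqref{eq:bdry}, with the measure $\beta\nu$ replaced by $\beta\nu+(1-\beta)\delta_0$. By \eqref{eq:a}, the analogue of $r_2a_0$ is
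\[
r_1\Big(a_0+\frac{1-\beta}{r_1r_2}\Big)=\frac{(1-a)r_1+1-\beta}{r_2}=1-a .
\]
Hence \eqref{eq:up} also holds for $j=1$.

On the other hand, \eqref{eq:prod} and the second bound give, for both $j$,
\[
|\sigma\omega_j-\sigma'\omega_j'|\geq(1-\sqrt{aa'})\,|\Delta|\geq\sqrt{(1-a)(1-a')}\,|\Delta| .
\]
Comparing with \eqref{eq:up}, we find
\[
0\leq|\sigma\omega_j-\sigma'\omega_j'|^2-|\sigma\omega_j'-\sigma'\omega_j|^2=(\sigma'^2-\sigma^2)(r_j'-r_j).
\]
Therefore $r_j'\geq r_j$ for $j=1,2$.

\paragraph{Stochastic domination.}
The claim is trivial for $\nu=\delta_0$, so assume $\nu\neq\delta_0$. By \eqref{eq:zeta}, $|\zeta-w|^2=(w+r_1)(w+r_2)-T^2w$. The density of $q_\sigma$ with respect to $\nu$ is therefore $\beta/\psi$, where
\[
\psi(w)=w-b+(b+r_1)\,\theta(w),\qquad b=T^2-r_1,\qquad\theta(w)=\frac{r_2}{w+r_2}.
\]
Since $\theta'\geq\theta$ and $b'+r_1'>0$,
\[
\psi'-\psi\geq(b-b')(1-\theta)+(r_1'-r_1)\theta .
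\]
If $b'<b$, then $\psi'\geq\psi$ on $[0,\infty)$, strictly for $w>0$. This is impossible, as both measures have mass one. Hence $b'\geq b$.

Now $(w+r_2)(w+r_2')(\psi'-\psi)$ is a polynomial in $w$ of degree at most two. Its quadratic coefficient is $b-b'\leq0$, and its value at zero is $r_2r_2'(r_1'-r_1)\geq0$. Being concave, it is non-negative on an initial interval of $[0,\infty)$ and negative on the rest. So the signed measure $q_{\sigma'}-q_\sigma$ is non-positive on that interval and non-negative on the rest. Its total mass is zero, and stochastic domination follows.

\subsection{Proof of Lemma \ref{lem:local}}

If $\sigma$ is not harmful, then $a\geq1/3$. By \eqref{eq:HK}, we have $H^2\leq H_*^2$ and $K^2\leq H_*^2+(1-\beta)/2=K_*^2$. Equations \eqref{eq:MF} and \eqref{eq:star} give $F\leq\kappa$.

If $\sigma$ is harmful, put $\theta=a/(1-2a)\in[0,1)$. By \eqref{eq:a} and \eqref{eq:HK},
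\begin{gather*}
\xi=\theta(H+K),\qquad\sigma=(1+\theta)(H+K),\\
H^2\leq\beta\,\frac{1+\theta}{1+2\theta},\qquad K^2=H^2+\frac{1-\beta}{1+\theta}.
\end{gather*}
The function $(1+\theta)^3/(1+2\theta)$ is increasing and equals $8/3$ at $\theta=1$. Hence,
\[
(1+\theta)^2H^2<4H_*^2,\qquad(1+\theta)^2K^2<4H_*^2+2(1-\beta)=4K_*^2 .
\]
This proves $\sigma<2(H_*+K_*)=\sigma_*$. Since $\theta\leq(1+\theta)/2$, it also gives $\theta|H|<H_*$ and $\theta|K|<K_*$. By \eqref{eq:MF},
\[
M\leq1+\theta^2(H+K)^2-K^2\leq1+\theta^2(H^2+2HK)<\kappa .
\]

\subsection{Proof of Lemma \ref{lem:lower}}

By \eqref{eq:MF}, $F-1=3H^2+2cH-v^2$. Fix $\tau>0$, and let $f=v1_{(-\tau,\tau)}$ and $H_\tau=\mathcal Hf$. For even $g$, we have $\int_0^\tau g\,d\mu=(\pi\beta)^{-1}\int gf$. We claim that
\begin{equation}\label{eq:null}
\int_0^\tau(3H_\tau^2+2cH_\tau-v^2)\,d\mu=0 .
\end{equation}
The first and last terms cancel by \eqref{eq:H1}. The middle term is absent if $\beta=1$. If $\beta<1$, the bound $c\leq2$ keeps the support of $f$ away from zero. Applying \eqref{eq:H2} with $\phi=c$ gives the kernel $-(1-\beta)/(xy)$, which integrates to zero because $f$ is even. This proves \eqref{eq:null}.

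For large $\tau$, we have $H_\tau=H$, and \eqref{eq:null} says that $\int F\,d\mu=1$. Since $M-F=\sigma(2\xi-\sigma)$, the equality in the lemma follows from \eqref{eq:R}. It can be rewritten as
\begin{equation}\label{eq:split}
R(\tau)=\int_0^\tau M\,d\mu+\mu\big((\tau,\infty)\big)-\int_0^\tau(F-1)\,d\mu .
\end{equation}
It remains to bound the last integral.

Almost everywhere on $(-\tau,\tau)$, the difference $H_\tau-H$ equals
\[
\phi(\sigma)=\frac1\pi\int_{|x|\geq\tau}\frac{v(x)}{x-\sigma}\,dx .
\]
This function is odd and non-decreasing, and hence non-negative on $(0,\tau)$. It is square integrable, because $H$ and $H_\tau$ are. By \eqref{eq:H2}, $\int_0^\tau\phi H_\tau\,d\mu\geq0$. Subtracting \eqref{eq:null} and using $2H+c=\sigma-\xi$, we find
\begin{align}
\int_0^\tau(F-1)\,d\mu&=-\int_0^\tau\phi\,(3H+3H_\tau+2c)\,d\mu\nonumber\\
&=\int_0^\tau\big(2\phi(\xi-\sigma)-\phi^2-2\phi H_\tau\big)\,d\mu\nonumber\\
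&\leq\int_0^\tau(\xi-\sigma)_+^2\,d\mu .\label{eq:key}
\end{align}

Consider a point of $\bulk$ where $\xi>\sigma$. There, $\xi-\sigma=\theta T$ with $\theta=2a-1\in(0,1)$. By \eqref{eq:HK},
\[
(1-\beta)\theta=(1-a)(H^2-K^2)\leq\beta(1-a)^2 .
\]
Thus $\theta\leq\beta(\theta+(1-a)^2)=\beta a^2\leq\beta$. Next, $a_2\geq a^2/a_0$ by Cauchy--Schwarz, and $\re\omega_2=(T+c)/2\geq T/2$. Hence,
\[
M=a_2+r_2a\geq\frac{a}{1-a}\,r_2\geq\frac{1+\theta}{1-\theta}\cdot\frac{T^2}4 .
\]
Using $4\theta(1-\theta)\leq1$, we obtain
\[
(\xi-\sigma)^2\leq\frac{4\theta^2(1-\theta)}{1+\theta}M\leq\frac\theta{1+\theta}M\leq\frac\beta{1+\beta}M .
\]
Inserting this into \eqref{eq:key} and \eqref{eq:split} proves the lemma.

\subsection{Proof of Propositions \ref{prop:equal} and \ref{prop:many}}

\paragraph{Equal singular values.}
Let $\nu=\delta_w$ and $\chi=\sigma/\xi=(1-a)/a$. A value is harmful if $\chi>2$ and useful if $\chi<2$. Here $a=wa_0$ and $a_2=wa$, so \eqref{eq:a} and \eqref{eq:a2} give
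\begin{equation}\label{eq:chi}
r_2=w\chi,\qquad r_1=w\chi-(1-\beta)\frac{1+\chi}\chi,\qquad 2\re\zeta=w(1+\chi^2)-1-\chi .
\end{equation}
By Lemma~\ref{lem:mono}, $\chi$ is non-decreasing on $\bulk$. Thus, all harmful values are learned before all useful ones.

To find the range of $\chi$, compute
\[
4T^2v^2=4r_1r_2-(2\re\zeta)^2=(1+\chi)\,Q(\chi),
\]
where
\[
Q=Q_1Q_2-4(1-\beta)w,\qquad Q_1=1+\chi-w(\chi-1)^2,\qquad Q_2=w(1+\chi)-1 .
\]
So $\chi$ takes values in $J=\{\chi>0:Q(\chi)>0\}$. Since $Q_1+(1+\chi)Q_2=4w\chi>0$, both $Q_1$ and $Q_2$ are positive on $J$. Both are concave, so their product is log-concave where they are positive. Hence $J$ is a bounded open interval.

Take a connected component of $\bulk$. On it, $\chi$ is continuous and monotone, and $T\leq2\sqrt{r_2}$ is bounded. At a positive endpoint of the component, $v\to0$ and so $Q(\chi)\to0$. At an endpoint equal to zero, either $\chi\to0$, or $T=\sigma(1+\chi)/\chi\to0$ and again $Q(\chi)\to0$. In all cases, the limit of $\chi$ lies outside $J$. It follows that the range of $\chi$ is all of $J$.

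Finally,
\[
Q(2)=4\beta w-3(w-1)^2=3(\kappa-w)(w-1/\kappa).
\]
If $1/\kappa<w<\kappa$, then $2\in J$, so both harmful and useful values occur and the curve has the stated shape. At $\chi=2$, equations \eqref{eq:zeta} and \eqref{eq:chi} give
\[
\sigma^2=\tfrac49T^2=\tfrac49(2\re\zeta+r_1+r_2)=4w-2+2\beta/3 .
\]
For other $w$, we have $2\notin J$, and the curve is monotone. Its direction follows from $R(\infty)=w$ and $R(0)=1$. This proves Proposition~\ref{prop:equal}.

For $\beta=w=1$, the same formulas give $\sigma^2=\chi^3/(1+\chi)$ and $4v^2=\chi(3-\chi)$. The height of the rise quoted in the main text is
\[
\frac1{2\pi}\int_2^3\frac{\chi^3(\chi-2)(3+2\chi)\sqrt{3-\chi}}{(1+\chi)^{5/2}}\,d\chi\approx0.245 .
\]

\paragraph{Many descents.}
Let $m=4k-2$. For small $\delta>0$, there is a compactly supported probability measure $\tilde\nu$ whose second free cumulant is $1$, whose $m$th free cumulant is $\delta$, and whose other free cumulants vanish. This is due to \citet{Bercovici1995}; see also \citet[Corollary~2.4]{Chistyakov2011}. The measure $\tilde\nu$ is symmetric, and its Cauchy transform has the inverse $g\mapsto1/g+g+\delta g^{m-1}$ for small $g$. Let $\nu$ be the image of $\tilde\nu$ under squaring.

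For $\beta=1$, equation \eqref{eq:DS} says that $G(u)$ is the Cauchy transform of $\tilde\nu$ evaluated at $u-G(u)$. Inverting for large $|u|$ gives
\begin{equation}\label{eq:alg}
uG=1+2G^2+\delta G^m .
\end{equation}
This extends to the upper half-plane by analyticity, and to $(0,\infty)$ by continuity. In particular, $G\neq0$, and we can write $G(\sigma)=|G|e^{-\mathrm i\vartheta}$ with a continuous angle $\vartheta(\sigma)\in[0,\pi]$. Since $2\xi-\sigma=\sigma-4H$, the imaginary part of \eqref{eq:alg} is
\begin{equation}\label{eq:sin}
(2\xi-\sigma)\,v=\delta\,|G|^m\sin(m\vartheta).
\end{equation}

For large $\sigma$, we have $\vartheta=0$. By \eqref{eq:alg}, $G$ is bounded near $u=0$, and its cluster values there are roots of $1+2G^2+\delta G^m$. They form a connected set, so $G$ has a non-zero limit at $0$. This limit is on the negative imaginary axis, because $G$ maps the positive imaginary axis there. Hence $\vartheta\to\pi/2$ as $\sigma\to0$.

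By the intermediate value theorem, there are points $\sigma^{(1)}>\dots>\sigma^{(2k-1)}>0$ with $m\vartheta(\sigma^{(j)})=(j-\frac12)\pi$. They lie in $\bulk$, since $0<\vartheta<\pi/2$ at each of them. By \eqref{eq:sin}, $\sigma^{(j)}$ is useful for odd $j$ and harmful for even $j$. This proves Proposition~\ref{prop:many}.

\subsection{Proof of Proposition \ref{prop:nec}}

Let $\Psi=r_1+r_2-1-\beta$. By Lemma~\ref{lem:mono}, $\Psi$ is non-decreasing on $\bulk$. By \eqref{eq:a}, we have $2(1-a)r_1=(1-a)(r_1+r_2)-(1-\beta)$. Inserting this and the last expression in \eqref{eq:zeta} into \eqref{eq:a2} gives
\[
a_2=\frac{1+\beta}2+\frac{3a-1}2(r_1+r_2)-a(c^2+4v^2).
\]
With $\kappa=\frac32(1+\beta)-c_*^2$, this becomes
\begin{equation}\label{eq:Psi}
\tfrac12(3a-1)\,\Psi=(a_2-\kappa a)+a\,(c^2-c_*^2+4v^2).
\end{equation}

Suppose that $\nu((0,\kappa))=0$. If $\nu=\delta_0$, then $a=0$ and no value is useful. Otherwise, $a>0$ and $a_2\geq\kappa a$ throughout $\bulk$. For $\sigma<\sigma_*$, we also have $c\geq c_*\geq0$, so the right side of \eqref{eq:Psi} is positive. Below $\sigma_*$, useful values therefore have $\Psi>0$ and harmful values have $\Psi<0$. By Lemma~\ref{lem:local}, every harmful value is below $\sigma_*$. As $\Psi$ is non-decreasing, no useful value is smaller than a harmful one, and there is no second descent.

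\subsection{Proof of Proposition \ref{prop:main} and Corollary \ref{cor:stop}}

Every point of $\bulk\cap(0,\tau_1)$ lies below a harmful value. By Lemmas~\ref{lem:mono} and~\ref{lem:local}, $M\leq\kappa$ on this set. No point above $\tau_1$ is harmful, so $F\leq\kappa$ on $\bulk\cap(\tau_1,\infty)$. For $\tau\leq\tau_1$, Lemma~\ref{lem:lower} and $\kappa\geq1+\beta$ now give
\begin{align*}
R(\tau_1)&=\int_0^\tau M\,d\mu+\int_\tau^{\tau_1}M\,d\mu+\int_{\tau_1}^\infty F\,d\mu\\
&\leq\int_0^\tau M\,d\mu+\kappa\,\mu\big((\tau,\infty)\big)\leq\kappa R(\tau).
\end{align*}
For $\tau\geq\tau_1$, we have $R(\tau_1)\leq R(\tau)$ by \eqref{eq:R}. This proves Proposition~\ref{prop:main}.

For the corollary, fix $0<\delta<\varepsilon/2$. By Proposition~\ref{prop:limit}, with probability tending to one,
\[
\sup_{s\geq0}|\LG(t(s))-R(1/s)|\leq\delta .
\]
If $t_\varepsilon=\infty$, then $\LG^{\rm stop}_\varepsilon=\LG^{\rm opt}$. Otherwise, write $t_\varepsilon=t(s_\varepsilon)$. The limiting curve must have risen by at least $\varepsilon-2\delta>0$ on some subinterval of $[0,s_\varepsilon]$. So there is a harmful value above $1/s_\varepsilon$, and hence $1/\tau_1\leq s_\varepsilon$. The model at rescaled time $1/\tau_1$ has thus been seen before stopping, and
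\[
\LG^{\rm stop}_\varepsilon\leq R(\tau_1)+\delta\leq\kappa\inf_\tau R(\tau)+\delta\leq\kappa\,\LG^{\rm opt}+(\kappa+1)\delta .
\]
Since $\delta$ is arbitrary, the upper bound follows.

For optimality, let $\nu=\delta_w$ with $1<w<\kappa$. By Proposition~\ref{prop:equal}, the limiting curve rises monotonically from $w$ to a peak $w+\Delta$, with $\Delta>0$, and then falls monotonically to $1$. If $\varepsilon<\Delta$, uniform convergence implies that training stops no later than the peak, with probability tending to one. Hence $\LG^{\rm stop}_\varepsilon\to w$, while $\LG^{\rm opt}\to1$. This proves Corollary~\ref{cor:stop}.

\end{document}
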